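# Randomized Confidence Corridors with Nearly Minimax Coverage Error for Mean Functions of Densely Observed 3D Objects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang et al. (2025) used trivariate penalized splines to build a simultaneous confidence corridor for the mean of $n$ three-dimensional images with $N$ voxels each. Their corridor is asymptotically equivalent to an oracle corridor, and its coverage tends to the nominal level at an unspecified rate. We determine, up to a logarithmic factor and for large $N$, the best rate compatible with this equivalence. Suppose that the mean has $\nu\ge2$ bounded derivatives, and that the measurement errors and the supremum of the random effect have $m>2$ moments. For regular voxel designs and spline spaces with a stable local basis, we construct a randomized corridor whose coverage error is uniformly $O(n^{2-m}\log^{2m+1}n)$ when $N\ge n^{3m/(2\nu)}\log^2n$. An explicit bound is also given for smaller $N$. Neither Cramér's condition nor an eigenvalue condition is needed. If the random effect has positive variance and obeys the central limit theorem in the supremum norm, the corridor is equivalent to the oracle corridor. Conversely, every corridor with this property has worst-case coverage error at least of order $n^{2-m}$. The construction extends to two samples.

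*Key words and phrases:* Coverage error; Functional data; Minimax lower bound; Sign changes; Simultaneous confidence corridors; Trivariate splines.

## 1. Introduction

Imaging studies often ask where in a three-dimensional (3D) object a mean signal differs from zero, or where two groups differ. A simultaneous confidence corridor (SCC) answers this at all locations at once. Its error guarantee depends on how close the true coverage probability is to the nominal one, and that distance is the subject of this article.

We observe $n$ independent objects at voxels $z_1,\dots,z_N$ of a domain $\Omega\subset\mathbb R^3$:
$$
Y_{ij}=\mu(z_j)+\eta_i(z_j)+e_{ij},\qquad e_{ij}=\sigma(z_j)\varepsilon_{ij}. \tag{1.1}
$$
The $\eta_i$ are i.i.d. centered fields with covariance $G$. The $\varepsilon_{ij}$ are i.i.d. with mean zero and variance one, and are independent of the $\eta_i$. An oracle who saw the noise-free images and knew $G$ would use $\bar\mu=\mu+n^{-1}\sum_i\eta_i$ and the corridor
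$$
\bar\mu(z)\pm n^{-1/2}q_{1-\alpha}G(z,z)^{1/2}. \tag{1.2}
$$
Here $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\sup_z|\zeta(z)|/G(z,z)^{1/2}$, and $\zeta$ is a centered Gaussian field with covariance $G$. We call a corridor *oracle equivalent* if both of its boundaries are uniformly within $o_P(n^{-1/2})$ of those in (1.2).

Theorem 2 and Corollary 1 of Wang et al. (2025) state that, with $4+\delta$ moments, replacing $\bar\mu$ by a trivariate penalized spline gives an oracle equivalent corridor with coverage $1-\alpha+o(1)$. Related limit theorems were obtained for 2D images by Wang et al. (2020) and Hu and Li (2024), for multivariate grids by Berger, Hermann and Holzmann (2024), and for sparse to dense curves by Cai and Hu (2024).

Rates are known mainly for maxima of high-dimensional averages. Up to logarithms, Chernozhukov et al. (2022) obtained $n^{-1/4}$. Lopes, Lin and Müller (2020) obtained nearly $n^{-1/2}$ under variance decay. The preprint arXiv:2612.19649 reaches $n^{-1/2}$, up to logarithms, for bounded data with a known correlation matrix. Koike (2024) reached nearly $n^{-1}$ by a double bootstrap, assuming Stein kernels and a nondegenerate covariance matrix. Nondegeneracy is restrictive for smooth images, whose neighboring values are almost collinear.

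In fixed dimension, bootstrap iteration gives higher orders under Cramér's condition and sufficiently many moments (Hall and Martin, 1988). For one-sided intervals for a scalar mean, Hall and Jing (1995) studied optimal uniform coverage errors. Their orders are $n^{-1/2}$ with three moments and $n^{-1}$ for smooth laws with four moments.

We show that the optimal order for oracle equivalent two-sided corridors with $m$ moments is $n^{2-m}$, up to a logarithmic factor, under the conditions of Section 2.3 and for sufficiently large $N$. Three moments thus give nearly $n^{-1}$. The $4+\delta$ moments of Wang et al. (2025) give $o(n^{-2})$, and any prescribed power of $n^{-1}$ is attainable with enough moments and voxels. The random effect may be lattice valued, and its covariance may have any rank.

The construction has three parts. First, we average the subjects with weights that are mostly close to one but whose odd power sums of orders $3\le k<m$ vanish. This makes the estimation error symmetric to high order without a first-order loss of efficiency. Second, we calibrate by a group of sign changes, which is exact under symmetry. Third, we perturb the boundaries by $o_P(n^{-1/2})$, so that coverage on a fine grid becomes a smooth, even function of the error. Evenness squares the remaining approximation error.

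Each part has antecedents. Klartag and Sodin (2012) showed that suitable weights accelerate the central limit theorem. Balanced sign changes go back to Hartigan (1969) and McCarthy (1969). See also Arlot, Blanchard and Roquain (2010) for high-dimensional regions, Canay, Romano and Shaikh (2017) for approximate symmetry, and Koning and Hemerik (2024) for subgroups. Smoothing a maximum by a log-sum-exp function is standard (Chernozhukov, Chetverikov and Kato, 2013), and random thresholds serve as a proof device in arXiv:2612.26982. Our contribution is their combination, the resulting second-order bound, and the matching lower bound.

Section 2 describes the estimator and the assumptions. Section 3 presents the corridor and the main results. Section 4 comments on implementation, and Section 5 concludes. All proofs are in the Supplementary Material at the end.

## 2. Mean Function Estimation via Weighted Trivariate Penalized Splines

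### 2.1 The Spline Smoother

Let $\triangle$ be a partition of $\Omega$ into tetrahedra with longest edge $h$. Let $\mathcal S_d^r(\triangle)$ be the space of $C^r$ piecewise polynomials of degree at most $d$. For $y\in\mathbb R^N$, define
$$
Sy=\operatorname*{arg\,min}_{s\in\mathcal S_d^r(\triangle)}\ \frac1N\sum_{j=1}^N\{y_j-s(z_j)\}^2+\lambda\,\mathcal E(s,s),
\qquad
\mathcal E(s,s')=\sum_{T\in\triangle}\int_T\langle D^2s,D^2s'\rangle .
$$
For a function $f$, we write $Sf$ for the smoother applied to $\{f(z_j)\}_j$. Put $\widehat Y_i=SY_i$. The estimator of Wang et al. (2025), with penalty parameter $\rho_n=nN\lambda$, is $n^{-1}\sum_i\widehat Y_i$.

### 2.2 Weighted Estimator and Contrasts

Fix $m>2$ and $\alpha\in(0,1)$. Let $t=\max(2,\lceil\log\log n\rceil)$, and let $H$ be the smallest power of two that is at least $\max\{2t,1/\alpha,1/(1-\alpha)\}$.

Let $\mathcal K$ be the set of odd integers $k$ with $3\le k<m$. For each $k\in\mathcal K$, form the vector consisting of $t^k$ ones and one entry $-t$. Let $u=(u_1,\dots,u_J)$ be the Kronecker product of these vectors, rescaled to have average one. If $\mathcal K$ is empty, take $J=1$ and $u_1=1$. Power sums multiply under Kronecker products, so
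$$
\sum_{j=1}^Ju_j^k=0\quad(k\in\mathcal K),\qquad
\frac1J\sum_{j=1}^Ju_j^2=\prod_{k\in\mathcal K}\frac{(t^k+t^2)(t^k+1)}{(t^k-t)^2}=1+O(t^{-1}). \tag{2.1}
$$
The $u_j$ take at most $|\mathcal K|+1$ values. Both $J$ and $\max_j|u_j|$ are bounded by a fixed power of $t$.

Let $n_1$ be the largest multiple of $JH$ not exceeding $n(1-1/t)$. Divide the first $n_1$ subjects into $H$ equal groups, labeled by $\mathbb G=(\mathbb Z/2\mathbb Z)^{\log_2H}$. Divide each group into blocks of size $J$, and assign the weights $u$ within each block. Write $g_i$ for the group of subject $i$ and $u_i$ for its weight. With $\chi_a(g)=(-1)^{a^\top g}$, define
$$
D_a=\frac1{n_1}\sum_{i=1}^{n_1}\chi_a(g_i)\,u_i\widehat Y_i,\qquad a\in\mathbb G. \tag{2.2}
$$
Our estimator of $\mu$ is $\widetilde\mu=D_0$. For $a\ne0$ the coefficients in (2.2) sum to zero, so $D_a$ does not depend on $\mu$.

Let $\widehat G(z)$ be the sample variance of $\widehat Y_i(z)$ over the remaining $n_0=n-n_1$ subjects, with divisor $n_0$. Put $\widehat s(z)=\widehat G(z)^{1/2}+1/t$.

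### 2.3 Assumptions and Properties of the Smoother

Throughout, $\Omega$ is a compact polyhedral Lipschitz domain, and $c,C$ denote positive constants that do not depend on $n,N,h$ or $\lambda$. Define
$$
b_n=h^\nu+\lambda h^{-2},\qquad \kappa_n=\frac{N^{1/m}\log n}{Nh^3}.
$$

**(A1)** For an integer $\nu\ge2$, $\|\mu\|_{W^{\nu,\infty}(\Omega)}\le M$.

**(A2)** The field $\eta_1$ has continuous paths, $E\|\eta_1\|_\infty^m\le M^m$, and $\sup_zE|\sigma(z)\varepsilon_{11}|^m\le M^m$.

**(A3)** The voxels are $cN^{-1/3}$-separated, and every ball of radius $CN^{-1/3}$ inside $\Omega$ contains a voxel.

**(A4)** Each tetrahedron contains a ball of radius $ch$, and $d\ge\nu-1$. The spline space has a basis $\{B_k\}$ such that $B_k$ is supported within distance $Ch$ of a point $y_k\in\Omega$ and
$$
c\|\theta\|_\infty\le\Big\|\sum_k\theta_kB_k\Big\|_\infty\le C\|\theta\|_\infty .
$$
Moreover, $0\le\lambda\le h^4$ and $Nh^3\ge C_0$ for a sufficiently large constant $C_0$.

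**(A5)** We have $G(z,z)>0$ on $\Omega$, and $n^{-1/2}\sum_{i\le n}\eta_i$ converges weakly in $C(\Omega)$.

**(A6)** As $n\to\infty$, $\ n^{1/2}b_n\to0$, $\ Nh^3/\log n\to\infty$, and $\ n^{1/m-1/2}\kappa_n\log n\to0$.

Let $\mathcal P_m$ be the class of models satisfying (A1) and (A2) for a fixed $M>0$. The coverage bound uses only (A1)–(A4). Assumptions (A5) and (A6) are used for oracle equivalence.

Wang et al. (2025) assume $\eta_i=\sum_k\xi_{ik}\phi_k$ with continuous $\phi_k$ and $\sum_k\|\phi_k\|_\infty<\infty$. Their scores are finitely many or i.i.d., their scores and errors have $4+\delta$ moments, and their variance function is positive. Minkowski's inequality then gives (A2) with $m=4+\delta$, and truncation of the series gives (A5).

Assumption (A3) holds for voxel grids. We state the basis condition in (A4) explicitly. It holds for $r=0$ with the Bernstein–Bézier basis, and for $r\ge1$ and $d\ge8r+1$ by Davydov (2001).

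If $m\ge4$, (A6) can be met throughout the range $N\gg n^{3/(2\nu)}\log n$ of Wang et al. (2025). Indeed, take $\lambda\le h^{\nu+2}$ and let $hn^{1/(2\nu)}\to0$ slowly enough. Then $\kappa_n\le Ch^{-3/m}\log n\le n^{3/(4m)+o(1)}$.

**Lemma 1.** *Under (A3) and (A4), $Sy(z)=\sum_jw_j(z)y_j$, where $\sum_jw_j(z)=1$ and, for each fixed $k\ge0$,*
$$
\max_j|w_j(z)|\le\frac C{Nh^3},\qquad \sum_j|w_j(z)|\,|z-z_j|^k\le C_kh^k. \tag{2.3}
$$
*If (A1) also holds, then $\|S\mu-\mu\|_\infty\le Cb_n$.*

## 3. Simultaneous Confidence Corridors

### 3.1 One-sample SCC

Let $\mathcal V$ be the vertex set of an auxiliary triangulation of $\Omega$ with mesh at most $n^{(1-m)/2}$ and $\log|\mathcal V|\le C\log n$. Put $\tau=1/(t\log n)$. Independently of the data, draw independent standard Gumbel variables $\gamma_{a,v}^\pm$, for $a\in\mathbb G$ and $v\in\mathcal V$, and a uniform variable $U_0$ on $(0,1)$. For $a\ne0$, let
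$$
T_a=\max_{v\in\mathcal V,\ \pm}\Big\{\pm\frac{\sqrt n\,D_a(v)}{\widehat s(v)}+\tau\gamma_{a,v}^\pm\Big\}. \tag{3.1}
$$
Let $\widehat q$ be the $R$th smallest of these $H-1$ numbers, where $R=\lfloor(1-\alpha)H+U_0\rfloor$. At the vertices, set
$$
L(v)=\widetilde\mu(v)-\frac{\widehat s(v)}{\sqrt n}(\widehat q-\tau\gamma_{0,v}^+),\qquad
U(v)=\widetilde\mu(v)+\frac{\widehat s(v)}{\sqrt n}(\widehat q-\tau\gamma_{0,v}^-). \tag{3.2}
$$
Extend $L$ and $U$ to $\Omega$ by linear interpolation.

For any corridor $\mathcal C_n=[L,U]$, define its worst-case coverage error by
$$
\operatorname{Err}(\mathcal C_n)=\sup_{P\in\mathcal P_m}\Big|P\{L(z)\le\mu(z)\le U(z)\text{ for all }z\in\Omega\}-(1-\alpha)\Big|.
$$
The probability includes any auxiliary randomization.

**Theorem 1.** *Under (A3) and (A4), the corridor (3.2) satisfies, for all sufficiently large $n$,*
$$
\operatorname{Err}(\mathcal C_n)\le C\Big\{n^{2-m}(1+\kappa_n)^{2m}\log^{2m+1}n+nb_n^2\log^3n\Big\}.
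$$

**Theorem 2.** *For every fixed model, under (A1)–(A6), the corridor (3.2) is oracle equivalent. In particular, its coverage tends to $1-\alpha$.*

**Corollary 1.** *Suppose that $N\ge n^{3m/(2\nu)}\log^2n$, and that (A3) and (A4) hold with $h\asymp n^{-(m-1)/(2\nu)}$ and $\lambda\le h^{\nu+2}$. Then*
$$
\operatorname{Err}(\mathcal C_n)=O(n^{2-m}\log^{2m+1}n),
$$
*and the corridor is oracle equivalent under every model in $\mathcal P_m$ that satisfies (A5).*

**Remark 1.** The normalized smoothing bias $n^{1/2}b_n$ enters Theorem 1 only through its square. For $m\ge4$, the bound is polynomially small as soon as $N\ge n^{3/(2\nu)+\epsilon}$ for some $\epsilon>0$. To see this, take $\lambda\le h^{\nu+2}$ and $h\asymp n^{-1/(2\nu)-\epsilon'}$ with $\epsilon'>0$ small.

**Remark 2.** The oracle corridor (1.2) does not itself have this accuracy. Let $\eta_i$ be constant in $z$ and equal to a random sign. Coverage is then the event $|\sum_i\eta_i|\le q_{1-\alpha}\sqrt n$. Along even $n$, its probability jumps by order $n^{-1/2}$ whenever the threshold passes an even integer. The error is therefore at least of order $n^{-1/2}$ infinitely often, although the field is bounded.

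### 3.2 Optimality of the Coverage Error

A lower bound requires some restriction on the corridor, since reporting all functions with probability $1-\alpha$ and none otherwise has exact coverage. Oracle equivalence is a sufficient restriction.

**Theorem 3.** *Let $m>2$, and let the voxel designs be arbitrary. Let $\mathcal C_n$ be any sequence of corridors, possibly randomized, that is oracle equivalent under every model in $\mathcal P_m$ satisfying (A5). Then*
$$
\liminf_{n\to\infty}\ n^{m-2}\operatorname{Err}(\mathcal C_n)>0 .
$$

**Remark 3.** In the setting of Corollary 1, the smallest worst-case coverage error of an oracle equivalent corridor is therefore $n^{2-m+o(1)}$. The lower bound uses only random effects of rank one with a constant eigenfunction. Smoothness or finite-rank assumptions on the covariance cannot improve it.

### 3.3 Comparison of Two Independent Groups

Consider a second, independent sample on the same voxels, with size $n'$, mean $\mu'$ and covariance $G'$. Suppose that $n/n'\to\omega\in(0,\infty)$. Use the same $S,t,H,\tau$ and $\mathcal V$ for both samples. In the construction, replace $D_a$ by $D_a-D_a'$ and $\widehat G$ by $\widehat G+(n/n')\widehat G'$. The oracle corridor is now (1.2) with center $\bar\mu-\bar\mu'$ and covariance $G+\omega G'$.

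**Theorem 4.** *Theorems 1 and 2 and Corollary 1 hold for the resulting corridor for $\mu-\mu'$, when their assumptions are imposed on both samples.*

## 4. Implementation

The procedure uses one smoothing operator and $H-1$ contrasts, and requires no eigenanalysis. The moment order $m$ is an input. For $m\le3$ all weights equal one, and for $3<m\le5$ the single pattern $(1,\dots,1,-t)$ suffices.

The variance of $\widetilde\mu(z)$ is that of the unweighted spline estimator multiplied by $(n/n_1)J^{-1}\sum_ju_j^2=1+O(1/t)$. Our slowly growing $t$ is chosen to keep the loss in Theorem 1 logarithmic. At moderate sample sizes it can make the corridor appreciably wider than (1.2). The results are asymptotic, and we make no claim about numerical performance.

## 5. Conclusions and Discussion

For sufficiently dense images, oracle equivalence is compatible with coverage error $n^{2-m+o(1)}$ and with no better exponent. This turns the limit statement of Wang et al. (2025) into a nearly sharp uniform bound, at the cost of weighting the subjects and randomizing the boundaries.

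We have not shown that the logarithmic factor, or the number of voxels required in Corollary 1, is necessary. It would also be useful to know when the perturbation of the boundaries can be omitted.

## Supplementary Material: Proofs

### S1. Proof of Lemma 1

*Step 1: coefficients.* Any ball of radius $h$ contains boundedly many $y_k$, because the corresponding $B_k$ are linearly independent and supported on boundedly many tetrahedra.

Let $s=\sum_k\theta_kB_k$. Fix $k_0$ and $\epsilon\in(0,1]$. Put $\varphi(z)=\exp(-\epsilon|z-y_{k_0}|/h)$ and $Q=\max_k|\theta_k|\varphi(y_k)$. On the support of $B_k$ we have $|\varphi-\varphi(y_k)|\le C\epsilon\varphi(y_k)$. By (A4),
$$
cQ\le\Big\|\sum_k\theta_k\varphi(y_k)B_k\Big\|_\infty\le\|\varphi s\|_\infty+C\epsilon Q.
$$
For a small fixed $\epsilon$, this gives $|\theta_{k_0}|\le C\|\varphi s\|_\infty$. Squaring and summing over $k_0$ yields
$$
\|\theta\|_2^2\le C\sum_{T\in\triangle}\|s\|_{\infty,T}^2.
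$$

By Markov's polynomial inequality, $|s|\ge\|s\|_{\infty,T}/2$ on some ball of radius $ch$ in the interior of $T$. By (A3), this ball contains at least $cNh^3$ voxels when $C_0$ is large. Hence
$$
(Nh^3)^{-1}\sum_js(z_j)^2\ge c\|\theta\|_2^2. \tag{S1}
$$

*Step 2: weights.* Let $\mathbf B=(B_k)_k$ and
$$
\mathbf A=(Nh^3)^{-1}\sum_j\mathbf B(z_j)\mathbf B(z_j)^\top+\lambda h^{-3}\{\mathcal E(B_k,B_{k'})\}_{k,k'}.
$$
Each ball of radius $h$ contains at most $CNh^3$ voxels, and $|\mathcal E(B_k,B_{k'})|\le Ch^{-1}$. Thus the entries of $\mathbf A$ are bounded, and they vanish when $|y_k-y_{k'}|>Ch$. Together with (S1), this places its spectrum in a fixed interval $[c_1,C_1]\subset(0,\infty)$.

We use the usual argument for inverses of banded matrices (cf. Demko, Moss and Smith, 1984). In the series $\mathbf A^{-1}=C_1^{-1}\sum_{l\ge0}(\mathbf I-\mathbf A/C_1)^l$, the $l$th power has norm at most $(1-c_1/C_1)^l$. Its entries vanish when $|y_k-y_{k'}|>Clh$. Therefore
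$$
|w_j(z)|=(Nh^3)^{-1}\big|\mathbf B(z)^\top\mathbf A^{-1}\mathbf B(z_j)\big|\le C(Nh^3)^{-1}e^{-c|z-z_j|/h},
$$
which gives (2.3). Constants are reproduced because they carry no penalty.

*Step 3: bias.* Extend $\mu$ to $W^{\nu,\infty}(\mathbb R^3)$ with norm at most $CM$ (Stein, 1970, Chapter VI). The unpenalized smoother $S_0$ reproduces polynomials of degree $\nu-1$. Taylor's formula and (2.3) give $\|S_0\mu-\mu\|_\infty\le Ch^\nu$.

On each tetrahedron, $S_0\mu$ is thus within $Ch^2$ of an affine function. Markov's inequality gives $|D^2S_0\mu|\le C$. The coefficient vectors $\theta_\lambda$ of $S\mu$ and $\theta_0$ of $S_0\mu$ satisfy
$$
\mathbf A(\theta_\lambda-\theta_0)=-\lambda h^{-3}\{\mathcal E(B_k,S_0\mu)\}_k.
$$
The entries on the right are $O(\lambda h^{-2})$, and the absolute row sums of $\mathbf A^{-1}$ are bounded. So $\|S\mu-S_0\mu\|_\infty\le C\lambda h^{-2}$. ∎

### S2. Two Further Lemmas

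Write $\|f\|_{\mathcal V}=\max_{v\in\mathcal V}|f(v)|$ and $X_i=\widehat Y_i-S\mu=S\eta_i+Se_i$.

**Lemma 2.** *Under (A2)–(A4), for every deterministic $\mathbf c\in\mathbb R^n$,*
$$
\Big(E\Big\|\sum_ic_iSe_i\Big\|_{\mathcal V}^m\Big)^{1/m}
\le C\Big\{\|\mathbf c\|_2\Big(\frac{\log n}{Nh^3}\Big)^{1/2}+\|\mathbf c\|_m\kappa_n\Big\}.
$$
*Consequently, $E\|X_1\|_{\mathcal V}^m\le C(1+\kappa_n)^m$.*

*Proof.* For independent centered vectors $x_l\in\mathbb R^p$,
$$
\Big(E\Big\|\sum_lx_l\Big\|_\infty^m\Big)^{1/m}
\le C_m\Big\{\Big(\log(2p)\max_k\sum_lEx_{lk}^2\Big)^{1/2}+\log(2p)\big(E\max_l\|x_l\|_\infty^m\big)^{1/m}\Big\}.
$$
This combines Lemma 8 of Chernozhukov, Chetverikov and Kato (2015), which bounds the first moment, with Theorem 6.20 of Ledoux and Talagrand (1991).

Apply it to the vectors $\{c_iw_j(v)e_{ij}\}_{v\in\mathcal V}$, indexed by $(i,j)$. By (2.3), $\sum_jw_j(v)^2\le C/(Nh^3)$. Bounding the last maximum by a sum gives the first claim. The second follows from $\|S\eta_1\|_\infty\le C\|\eta_1\|_\infty$ and $\{\log n/(Nh^3)\}^{1/2}\le1+\kappa_n$. ∎

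For a smooth function $\Phi$ on a finite-dimensional normed space and a number $\Gamma>0$, put
$$
|\Phi|_k=\max_{0\le j\le k}\Gamma^{-j}\sup_x\|D^j\Phi(x)\|,
$$
where derivatives carry the norm of multilinear forms. Let $\bar m=\lceil m\rceil$.

**Lemma 3.** *Let $\Phi$ be smooth and even, with bounded derivatives of every order $j\ge0$. Let $\xi_1,\dots,\xi_K$ be independent, with $E\|\xi_l\|^m<\infty$ and $E\xi_l^{\otimes k}=0$ for all odd $k<m$. Let $\epsilon_l$ be independent symmetric signs, independent of the $\xi_l$. Then, for every fixed vector $\beta$,*
$$
\Big|E\Phi\Big(\beta+\sum_l\xi_l\Big)-E\Phi\Big(\sum_l\epsilon_l\xi_l\Big)\Big|
\le\frac12|\Phi|_{2\bar m}\Big(\Gamma\|\beta\|+\Gamma^m\sum_lE\|\xi_l\|^m\Big)^2 .
$$

*Proof.* Define the commuting operators
$$
A_l\Phi(x)=\tfrac12E\{\Phi(x+\xi_l)-\Phi(x-\xi_l)\},\qquad
M_l\Phi(x)=\tfrac12E\{\Phi(x+\xi_l)+\Phi(x-\xi_l)\},
$$
and $A_0\Phi=D\Phi[\beta]$.

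The remainder of the Taylor polynomial of degree $\bar m-1\ge2$, at increment $y$, is at most
$$
|\Phi|_{\bar m}\min\{(\Gamma\|y\|)^{\bar m-1},(\Gamma\|y\|)^{\bar m}\}\le|\Phi|_{\bar m}(\Gamma\|y\|)^m.
$$
In $A_l\Phi$, the even Taylor terms cancel and the odd ones have mean zero. Applying the same argument to directional derivatives of $\Phi$ gives
$$
|A_l\Phi|_k\le\Gamma^mE\|\xi_l\|^m\,|\Phi|_{k+\bar m}\quad(l\ge1),\qquad
|A_0\Phi|_k\le\Gamma\|\beta\|\,|\Phi|_{k+1}. \tag{S2}
$$

For $s\in[-1,1]$, let $\epsilon_l^s$ be independent signs with mean $s$, and set
$$
f(s)=E\Phi\Big(s\beta+\sum_l\epsilon_l^s\xi_l\Big)=\Big\{\prod_{l=1}^K(M_l+sA_l)\Phi\Big\}(s\beta).
$$
The quantity to be bounded is $|f(1)-f(0)|$. Since $\Phi$ is even, so is $f$, and hence $f'(0)=0$.

Each $M_l+sA_l$ is an averaging operator and does not increase the supremum norm. Differentiating twice therefore gives
$$
|f''(s)|\le\sum_{l=0}^K\sum_{l'=0}^K|A_lA_{l'}\Phi|_0.
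$$
Apply (S2) twice and use $|f(1)-f(0)|\le\frac12\sup|f''|$. ∎

### S3. Proof of Theorem 1

Condition on the last $n_0$ subjects, so that $\widehat s\ge1/t$ is fixed. All bounds below are uniform in $\widehat s$ and in $P\in\mathcal P_m$.

Equip $\mathbb R^{\mathbb G\times\mathcal V}$ with the maximum norm, and let
$$
Z_{a,v}=\sqrt n\,\{D_a(v)-1_{\{a=0\}}\mu(v)\}/\widehat s(v).
$$
Extend (3.1) to $a=0$ by $T_0=\max_{v,\pm}(\pm Z_{0,v}+\tau\gamma_{0,v}^\pm)$.

*Step 1: reduction to a rank.* For $x\in\mathbb R^{\mathcal V}$, put
$$
F(x)=\log\sum_{v}\big(e^{x_v/\tau}+e^{-x_v/\tau}\big).
$$
Multiplying the Gumbel distribution functions $\exp(-e^{-y})$ shows that, given the data, the variables $T_a/\tau-F(Z_a)$ are independent standard Gumbel variables.

By (3.2), the corridor covers $\mu$ on $\mathcal V$ exactly when $T_0\le\widehat q$. Linear interpolation of $\mu$ from $\mathcal V$ has error at most $Cn^{1-m}$. So the corridor covers $\mu$ on all of $\Omega$ whenever $T_0\le\widehat q-Ctn^{3/2-m}$. Given the data and $\widehat q$, the density of $T_0$ is at most $1/\tau$. Hence
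$$
\big|P(L\le\mu\le U\text{ on }\Omega)-P(T_0\le\widehat q)\big|\le Ctn^{3/2-m}/\tau\le Cn^{2-m}. \tag{S3}
$$
Ties have probability zero. Thus $T_0\le\widehat q$ means that $T_0$ has rank at most $R$ among all the $T_a$.

*Step 2: smoothness.* For independent standard Gumbel variables $\gamma_a$, let $\Psi(y)$ be the probability that $y_0+\gamma_0$ has rank at most $R$ among $\{y_a+\gamma_a\}_{a\in\mathbb G}$. Then
$$
P(T_0\le\widehat q)=E\Phi(Z),\qquad \Phi(x)=\Psi\big[\{F(x_a)\}_{a\in\mathbb G}\big].
$$
The function $\Phi$ is even because $F$ is even.

The function $\Psi$ is the integral of a $[0,1]$-valued function against a translated product of Gumbel densities. All derivatives of the Gumbel density are integrable. Each partial derivative of $\Psi$ of order $k$ is therefore bounded by a constant depending only on $k$.

The $k$th derivative of the log-sum-exp function is a joint cumulant of its $k$ directions under a probability vector. Hence $\|D^kF\|\le C_k\tau^{-k}$ for $k\ge1$. The chain rule gives $\|D^k\Phi\|\le C_k(H/\tau)^k$. With $\Gamma=H/\tau$, we obtain $|\Phi|_{2\bar m}\le C$.

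*Step 3: odd moments.* We have $Z=\beta+\sum_l\xi_l$, where $l$ runs over the blocks and
$$
\beta_{a,v}=1_{\{a=0\}}\frac{\sqrt n\,(S\mu-\mu)(v)}{\widehat s(v)},\qquad
(\xi_l)_{a,v}=\chi_a(g_l)\frac{\sqrt n}{n_1\widehat s(v)}\sum_{i\in l}u_iX_i(v).
$$
Here $g_l$ is the group containing block $l$. The $\xi_l$ are independent.

Any linear functional of $\xi_l$ has the form $\sum_{j\le J}u_jV_j$ with i.i.d. centered $V_j$. Its $k$th cumulant is $\sum_ju_j^k$ times that of $V_1$. By centering and (2.1), all its odd cumulants of order less than $m$ vanish. Every partition of a set of odd size has a part of odd size, so its odd moments of order less than $m$ vanish too. By polarization, $E\xi_l^{\otimes k}=0$ for odd $k<m$.

Lemmas 1 and 2, together with $\sum_j|u_j|\le CJ$, give
$$
\|\beta\|\le Ct\sqrt n\,b_n,\qquad \sum_lE\|\xi_l\|^m\le C(tJ)^mn^{1-m/2}(1+\kappa_n)^m.
$$
Now $\Gamma\le Ct^2\log n$, and every fixed power of $tJ$ is $O(\log n)$. Lemma 3 yields
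$$
\Big|E\Phi(Z)-E\Phi\Big(\sum_l\epsilon_l\xi_l\Big)\Big|
\le C\big\{n^{2-m}(1+\kappa_n)^{2m}\log^{2m+1}n+nb_n^2\log^3n\big\}. \tag{S4}
$$

*Step 4: exactness under symmetry.* Row $a$ of $Z^*=\sum_l\epsilon_l\xi_l$ has the form $\sum_g\chi_a(g)W_g$, where the $W_g$ are independent and symmetric. Multiplying each $W_g$ by $\chi_{a'}(g)$ preserves their joint law and replaces row $a$ by row $a+a'$.

The variables $F(Z_a^*)+\gamma_a$ therefore all have the same rank distribution. Their ranks form a permutation of $1,\dots,H$, so this distribution is uniform. Since $R$ is independent of them,
$$
E\Phi(Z^*)=ER/H=1-\alpha.
$$
Combine this with (S3) and (S4), and average over $\widehat s$. ∎

### S4. Proofs of Theorem 2 and Corollary 1

By (A6), $h\to0$. By (2.3), the operators $S$ are uniformly bounded on $C(\Omega)$, and $\|Sf-f\|_\infty\to0$ uniformly for $f$ in any compact subset of $C(\Omega)$. By (A5), the family $\{k^{-1/2}\sum_{i\le k}\eta_i:k\ge1\}$ is tight.

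*Step 1: center and contrasts.* We claim that, for any sequence of indices $a\in\mathbb G$,
$$
\Big\|\sqrt n\,(D_a-1_{\{a=0\}}\mu)-n^{-1/2}\sum_{i\le n_1}\chi_a(g_i)\eta_i\Big\|_{\mathcal V}=o_P(1). \tag{S5}
$$
Put $c_i=\sqrt n\,\chi_a(g_i)u_i/n_1$. Then $\|\mathbf c\|_2=O(1)$ and $\|\mathbf c\|_m=O(n^{1/m-1/2}\log n)$. The bias and noise terms are negligible by Lemmas 1 and 2 and (A6).

The differences $c_i-n^{-1/2}\chi_a(g_i)$ take boundedly many values. Their sum of squares tends to zero, by (2.1) and $n_1/n\to1$. Grouping subjects by these values and using tightness gives
$$
\Big\|\sum_{i\le n_1}\{c_i-n^{-1/2}\chi_a(g_i)\}\eta_i\Big\|_\infty=o_P(1).
$$
The sum $n^{-1/2}\sum_i\chi_a(g_i)\eta_i$ is tight, so applying $S$ changes it by $o_P(1)$. This proves (S5). Since $n_0=o(n)$, the case $a=0$ gives $\|\widetilde\mu-\bar\mu\|_{\mathcal V}=o_P(n^{-1/2})$.

*Step 2: scale.* By the law of large numbers in $C(\Omega)$, the sample variance of $\{\eta_i(z):i>n_1\}$ converges uniformly to $G(z,z)$ in probability. By dominated convergence, $E\|S\eta_1-\eta_1\|_\infty^2\to0$.

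For independent symmetric signs $\epsilon_i$, Jensen's inequality gives
$$
E\max_{v\in\mathcal V}\frac1{n_0}\sum_{i>n_1}\{Se_i(v)\}^2
\le E\Big\|n_0^{-1/2}\sum_{i>n_1}\epsilon_iSe_i\Big\|_{\mathcal V}^2.
$$
The right side tends to zero by Lemma 2, applied conditionally on the signs, by (A6), and because $n_0\ge n/t$. The sample standard deviation is a seminorm bounded by the root mean square. Hence $\max_{v}|\widehat s(v)-G(v,v)^{1/2}|=o_P(1)$.

*Step 3: critical value.* For each $a$, we have $\tau\max_{v,\pm}|\gamma_{a,v}^\pm|=O_P(1/t)$. For distinct nonzero $a$ and $a'$, the pair $\{\chi_a(g_i),\chi_{a'}(g_i)\}$ takes each of its four values $n_1/4$ times.

By (A5), (S5) and Step 2, along any sequence of such pairs, $(T_a,T_{a'})$ converges in law to two independent copies of $\sup_z|\zeta(z)|/G(z,z)^{1/2}$. Let $F_\zeta$ be the distribution function of this supremum. On $(0,\infty)$ it lies strictly between zero and one, and it is log-concave by the log-concavity of Gaussian measures. It is therefore continuous and strictly increasing there.

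At each $x>0$, the empirical distribution function of $\{T_a:a\ne0\}$ has mean tending to $F_\zeta(x)$. Its variance tends to zero, by the pairwise limit and $H\to\infty$. Since $R/H\to1-\alpha$, it follows that $\widehat q\to q_{1-\alpha}$ in probability.

*Step 4: interpolation.* Steps 1–3 prove oracle equivalence on $\mathcal V$. Linear interpolation changes $\mu$ by $O(n^{1-m})$. It changes $\bar\mu-\mu$ by $o_P(n^{-1/2})$, by tightness, and $G(z,z)^{1/2}$ by $o(1)$. So the equivalence holds on $\Omega$. The coverage statement follows from (A5) and the continuity of $F_\zeta$. This proves Theorem 2.

Under the conditions of Corollary 1,
$$
nb_n^2=O(n^{2-m}),\qquad \kappa_n=O\{(\log n)^{(2-m)/m}\}=o(1),\qquad \frac{Nh^3}{\log n}=\frac{N^{1/m}}{\kappa_n}\to\infty.
$$
Thus (A6) holds, and Theorems 1 and 2 give the corollary. ∎

### S5. Proof of Theorem 3

Fix an admissible error distribution and take $\mu=0$. Let $A\ge1$ be a constant to be chosen, and put $\epsilon_n=A^{-m}n^{1-m/2}$. For $0\le\epsilon\le\epsilon_n$, let $P_\epsilon$ be the model with constant fields
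$$
\eta_i(z)\equiv\sigma_0\{V_i+A\sqrt n\,(K_i-\epsilon/n)\},
$$
where $V_i\sim N(0,1)$ and $K_i\sim\operatorname{Poisson}(\epsilon/n)$ are independent. These fields are centered, and
$$
E\|\eta_i\|_\infty^m\le C_m\sigma_0^m(1+A^mn^{m/2-1}\epsilon)\le2C_m\sigma_0^m.
$$
For a small fixed $\sigma_0>0$, all $P_\epsilon$ belong to $\mathcal P_m$. The model $P_0$ does not depend on $n$ or $A$, and it satisfies (A5).

Let $f(\epsilon)$ be the coverage probability under $P_\epsilon$. Write $\eta_i=\sigma_0(V_i'+A\sqrt nK_i)$, where $V_i'\sim N(-A\epsilon/\sqrt n,1)$. The variables
$$
W=n^{-1/2}\sum_iV_i'\sim N(-A\epsilon,1),\qquad K=\sum_iK_i\sim\operatorname{Poisson}(\epsilon)
$$
are independent. Given $(W,K)$, the law of the data and of the auxiliary randomization does not depend on $\epsilon$.

Let $\psi_k(w)\in[0,1]$ be the conditional coverage probability given $(W,K)=(w,k)$, and let $\phi$ be the standard normal density. Then
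$$
f(\epsilon)=\sum_{k\ge0}\pi_k(\epsilon)\,p_k(A\epsilon),\qquad
\pi_k(\epsilon)=\frac{e^{-\epsilon}\epsilon^k}{k!},\qquad
p_k(s)=\int\psi_k(w)\phi(w+s)\,dw.
$$
We have $|p_k^{(j)}|\le\int|\phi^{(j)}|$ and $\sum_k|\pi_k^{(j)}|\le2^j$. Hence, uniformly in $n$,
$$
|f'''|\le CA^3,\qquad |f''(0)-A^2p_0''(0)|\le4A+4. \tag{S6}
$$

Under $P_0$, the oracle corridor covers $\mu$ exactly when $|W|\le z$, where $z$ is the upper $\alpha/2$ normal quantile. Oracle equivalence implies that $\psi_0(W)-1_{\{|W|\le z\}}\to0$ in $L^2(P_0)$. Therefore
$$
p_0''(0)=E_{P_0}\{\psi_0(W)(W^2-1)\}\longrightarrow\int_{-z}^z\phi''(w)\,dw=-2z\phi(z)<0.
$$

Choose $A$ so large that $2z\phi(z)A^2\ge4A+6$. Since $\epsilon_n\to0$, (S6) shows that $f''\le-1$ on $[0,\epsilon_n]$ for large $n$. Thus
$$
f(0)-2f(\epsilon_n/2)+f(\epsilon_n)\le-\epsilon_n^2/4.
$$
One of these three coverage probabilities differs from $1-\alpha$ by at least $\epsilon_n^2/16=A^{-2m}n^{2-m}/16$. ∎

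### S6. Proof of Theorem 4

Condition on the subjects used for scale estimation in both samples. The array $Z$ in Section S3 is then a deterministic bias plus a sum of independent blocks, with those of the second sample carrying a minus sign. Lemma 3 does not require identical distributions, and $n'\asymp n$ preserves all the bounds. The symmetrized group totals $W_g$ remain independent and symmetric. Hence the proof of Theorem 1 applies.

Steps 1 and 2 of Section S4 apply to each sample separately. By independence, the limiting field in Step 3 has covariance $G+\omega G'$. The rest of that section is unchanged. ∎
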